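# Ranks, Not Scores: Characterizing Stable Scale-Invariant Exposure Rules for Competing Content Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study games in which each content creator picks one topic, and a platform divides the topic's exposure according to topic-specific quality weights. With proportional division this is the PPA-Game of Xu et al., which may have no pure Nash equilibrium (PNE). We determine which rules avoid this failure. We consider rules on distinct weights that allocate all exposure, never reward a creator for the arrival or improvement of a rival, and are invariant under rescaling the weights. Such a rule guarantees a PNE for all demands, weights and production costs if and only if it is *ordinal*: a creator's share depends only on her rank and on the number of competitors. Even without production costs, winner-take-all is the only such rule that both guarantees a PNE and gives vanishing exposure to vanishing quality. In both settings, deciding whether a PNE exists is NP-hard for every rule that lacks the guarantee. For the PPA-Game it is NP-complete. Finally, finding a PNE is PPAD-complete when exposure is proportional to reciprocal rank, but takes polynomial time under a cascade rule whose shares are positive and strictly decreasing in rank.

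## 1 Introduction

A recommendation platform decides how the audience for each topic is divided among the creators who cover it. Creators respond by choosing their topics. The allocation rule therefore shapes the supply of content, and it determines whether that supply can ever settle.

Game-theoretic models express settling as the existence of a pure Nash equilibrium (PNE). A PNE exists when the best creator takes the whole audience (Ben-Porat et al., 2019) and when the audience is shared equally (Xu et al., 2023). The first rule offers no diversity, and the second ignores quality. Xu et al. (2024) therefore proposed the Proportional Payoff Allocation Game (PPA-Game), in which shares are proportional to quality weights. They proved existence in special cases and gave an instance without a PNE. This leaves the underlying design question unanswered: *which rules always admit a PNE, and can such a rule be both diverse and sensitive to quality?*

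We answer this question for rules that allocate all exposure, are monotone in the competition, and are scale-invariant. We assume that there are no ties in quality. When creators may have production costs, such a rule guarantees a PNE exactly when it uses the quality scores only to sort the creators. For example, exposure proportional to $1/\text{rank}$ always admits a PNE. Any dependence on the size of a quality gap, however slight, yields a game without one. For rules that give vanishing exposure to vanishing quality, the same equivalence holds in the original cost-free model.

The two directions need different ideas. For existence, we find a fixed point of a fractional game and round it to an exact PNE. For the converse, we show that every non-ordinal rule contains a three-player configuration that acts as a logical negation. We then feed its output back into its input, using only the rule itself.

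Our contributions, under the assumptions above, are these:

- We prove that a PNE exists whenever payoffs are arbitrary player-specific nonincreasing functions of rank and crowd size (Theorem 3.1).
- We show that, with production costs allowed, the ordinal rules are the only ones that guarantee a PNE (Theorem 3.2). For vanishing rules, costs are unnecessary (Theorem 3.3).
- We show that in both settings the loss of the guarantee makes existence NP-hard to decide (Theorem 4.1).
- We exhibit two diverse, quality-sensitive ordinal rules. Finding a PNE is PPAD-complete for one and polynomial for the other (Theorems 4.2 and 4.3).

Section 2 discusses earlier work. Section 3 gives the model and the characterization, Section 4 treats computation, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

**Game-theoretical Analysis for Content Creators.** Ben-Porat and Tennenholtz (2018) showed that their fairness axioms, stability and full allocation are incompatible when one piece of content reaches several users. In the topic-choice model, Ben-Porat et al. (2019) proved convergence of better-response dynamics under winner-take-all and gave improvement cycles for other ranking rules. An improvement cycle does not exclude a PNE, and our subject is existence itself.

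**Proportional Allocation.** Versions of the PPA-Game also appear as project games (Bilò et al., 2023) and as the discrete ponds dilemma (Gusev et al., 2024). Gusev et al. proved existence for two resources and conjectured it in general. Xu et al. (2024) gave a counterexample with some zero weights. Siialov et al. (2026) gave one with positive weights, extended the two-resource theorem, and obtained approximate equilibria in large games. Our negative results cover whole classes of rules. The shape of our counterexamples, three movers on one resource together with a feedback chain, is modeled on the example of Xu et al.

**Characterizations of Stable Sharing Rules.** Gopalakrishnan et al. (2014) proved that only generalized weighted Shapley values guarantee a PNE in cost-sharing games, so that a potential function is necessary there. Harks and Klimm (2012) characterized the cost functions that guarantee a PNE in weighted congestion games. Both characterizations allow strategies to be sets of resources. They do not apply when each player picks a single topic.

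**Congestion Games with Priorities.** Milchtaich (1996) proved existence for player-specific payoffs that decrease with crowd size. Ackermann et al. (2008) and Takazawa (2024) added priorities, but in their models a player is unaffected by those ranked below her. With full allocation and no ties, dependence on crowd size alone forces equal sharing, and independence of lower ranks forces winner-take-all. Every other ordinal rule depends on both rank and crowd size, which is the case we resolve.

**Techniques.** Real-valued crowding levels that match head counts only up to rounding appear in the school choice model of Phan et al. (2024). Rounding a fractional stable solution is the method of Nguyen and Vohra (2018). Our rounding step rests on the flow decomposition used by Budish et al. (2013). Our PPAD-hardness proof starts from Pure-Circuit (Deligkas et al., 2022), which Bichler and Ghosh (2026) applied to one-unit Blotto games with non-uniform tie-breaking. Our algorithm is deferred acceptance with contracts (Gale and Shapley, 1962; Hatfield and Milgrom, 2005).

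## 3 Payoff Allocation Games with General Rules

### 3.1 Background on Game Theory

There are $N$ players and $K$ resources. In a profile $\boldsymbol\pi$, player $j$ chooses one resource $\pi_j$ and receives $\mathcal U_j(\boldsymbol\pi)$. The profile is a **PNE** if $\mathcal U_j(k,\boldsymbol\pi_{-j})\le \mathcal U_j(\boldsymbol\pi)$ for every player $j$ and every resource $k$ available to her. For $z\notin S$, we write $S+z$ for $S\cup\{z\}$.

### 3.2 Game Formulation

**Definition 3.1 (Admissible Rule).** An allocation rule $f$ assigns a share $f(x,S)\ge0$ to each weight $x$ in each finite nonempty set $S\subset(0,\infty)$. It is *admissible* if it has the following properties.

- **(A1) Full allocation.** $\sum_{x\in S}f(x,S)=1$.
- **(A2) Competition.** $f(x,S+z')\le f(x,S+z)\le f(x,S)$ for $x\in S$ and all $z<z'$ outside $S$.
- **(A3) Scale invariance.** $f(cx,cS)=f(x,S)$ for all $c>0$.

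No continuity is assumed.

**Definition 3.2 (Ordinal and Vanishing Rules).** A rule is *ordinal* if $f(x,S)=p(r,n)$ for some function $p$, where $r=|\{z\in S:z\ge x\}|$ and $n=|S|$. It is *vanishing* if $f(\epsilon,\{\epsilon,1\})\to0$ as $\epsilon\to0$.

**Definition 3.3 ($f$-Game).** An $f$-Game has resource payoffs $\mu_k>0$, weights $w_{j,k}\ge0$ and production costs $c_{j,k}\ge0$. The positive weights on each resource are distinct. Every player may choose any resource. With $k=\pi_j$,

$$
\mathcal U_j(\boldsymbol\pi)=\mu_k\, f\big(w_{j,k},\{w_{i,k}:\pi_i=k,\ w_{i,k}>0\}\big)-c_{j,k},
$$

where $f(0,\cdot)=0$. The game is *cost-free* if all $c_{j,k}=0$.

Rescaling brings all $\mu_k$ and $w_{j,k}$ into $[0,1]$ without changing the equilibria, so we do not impose this range. For ordinal rules, ties may be broken by any fixed order on each resource.

**Example 3.1 (Score-based rules).** The rule $f(x,S)=x/\sum_{z\in S}z$ gives the PPA-Game. It also describes softmax exposure, with exponentiated scores as weights. More generally, the platform may multiply each weight by i.i.d. positive atomless noise and show each user the creator with the largest product. All these rules are admissible and vanishing, and none is winner-take-all.

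**Example 3.2 (Rank-proportional rules).** For position weights $\theta_1\ge\theta_2\ge\dots\ge0$ with $\theta_1>0$, let

$$
p(r,n)=\frac{\theta_r}{\theta_1+\dots+\theta_n}.
$$

These rules are admissible and ordinal. They include winner-take-all, equal sharing and top-$m$ slates. The *harmonic rule* has $\theta_r=1/r$.

### 3.3 Analysis on Pure Nash Equilibrium (PNE)

#### 3.3.1 Existence of PNE under Ordinal Rules

We prove existence in a broader model. In a **rank game**, each player has a nonempty set of available resources, and each resource has its own strict ranking of the players. Player $j$ receives $u_{j,k}(r,n)$ when she is the $r$-th ranked of the $n$ players on resource $k$. Each function $u_{j,k}$ is defined for $1\le r\le n\le N$ and is nonincreasing in each argument.

**Theorem 3.1.** *Every rank game has a PNE. In particular, every $f$-Game with an admissible ordinal rule $f$ has a PNE.*

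*Remark 3.1.* Payoffs that depend only on $n$ give the existence theorem of Milchtaich (1996). Payoffs that drop below a private outside option when $r$ exceeds a capacity give that of Gale and Shapley (1962). The theorem also allows topics to use different ordinal rules, and creators to value exposure in different nonlinear ways.

#### 3.3.2 Characterization of Stable Rules

Our main result is that no other admissible rule has this guarantee.

**Theorem 3.2 (Characterization).** *Let $f$ be admissible. Every $f$-Game, with arbitrary production costs, has a PNE if and only if $f$ is ordinal.*

*Remark 3.2.* Diversity, sensitivity to quality and stability are compatible, as the harmonic rule shows. What must be given up is smoothness. If the shares of an ordinal rule tend to $1/n$ as the weights approach one another, then the rule is equal sharing.

#### 3.3.3 The Cost-free Scenario

For vanishing rules the characterization holds without costs, which is the setting of Xu et al. (2024).

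**Theorem 3.3.** *Let $f$ be admissible and vanishing. Every cost-free $f$-Game has a PNE if and only if $f$ is winner-take-all.*

*Remark 3.3.* An admissible rule that is both ordinal and vanishing has $p(2,2)=0$, so it is winner-take-all by (A2). Thus Theorems 3.2 and 3.3 draw the same boundary. In particular, no choice of noise in Example 3.1 repairs the PPA-Game.

## 4 Computing Equilibria

### 4.1 Non-ordinal Rules

**Theorem 4.1.** *Fix an admissible non-ordinal rule $f$. Deciding whether an $f$-Game has a PNE is NP-hard, even when all parameters come from a fixed finite set depending on $f$. If $f$ is vanishing, this holds for cost-free games. For PPA-Games with rational parameters, the problem is NP-complete.*

*Remark 4.1.* Unless P = NP, the known sufficient conditions for a PNE in the PPA-Game cannot be completed to an efficiently checkable criterion.

### 4.2 Ordinal Rules

**Theorem 4.2.** *Finding a PNE of a rank game with rational payoff tables is in PPAD. It is PPAD-complete already for cost-free games under the harmonic rule in which each player has positive weight on at most two resources.*

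*Remark 4.2.* Unless PPAD $\subseteq$ PLS, these equilibria cannot be obtained as the local optima of an efficiently computable potential. This contrasts with the setting of Gopalakrishnan et al. (2014).

Some ordinal rules avoid this hardness. For $0<\rho<1/2$, define the *cascade rule* by

$$
p(r,n)=(1-\rho)\rho^{r-1}\quad(r<n),\qquad p(n,n)=\rho^{n-1}.
$$

It describes users who scan the ranked list, skip each item with probability $\rho$, and accept the last item if they reach it. The rule is admissible, and its shares are positive and strictly decreasing in rank.

**Theorem 4.3.** *Under the cascade rule with rational $\rho\in(0,1/2)$, a PNE of any game with rational parameters can be found in polynomial time, using at most $2N^2K$ offers of deferred acceptance.*

## 5 Conclusions

Among admissible rules, and with production costs allowed, a platform can guarantee a stable choice of topics exactly when exposure depends only on ranks and crowd sizes. Under these rules the existence of a PNE, which the learning guarantees of Xu et al. (2024) have to assume, is automatic. We have not analyzed regret under them. We also leave open whether costs can be removed from Theorem 3.2 for rules that are not vanishing.

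## A Omitted Proofs

### A.1 Proof of Theorem 3.1

**Notation.** For each player, replace her distinct payoff values by $1,2,\dots$ in increasing order. This preserves the equilibria and makes all payoffs integers of size at most $KN^2$.

Extend $u_{j,k}$ to $\{0,\dots,N+1\}^2$ by assigning to $(r,n)$ the value $u_{j,k}(r',\max\{r',n'\})$, where $r',n'$ are $r,n$ clipped to $[1,N]$. The extension is still nonincreasing in each argument. Bilinear interpolation then gives a continuous nonincreasing function $\bar u_{j,k}$ on $[0,N+1]^2$.

Let $E$ be the set of pairs $(j,k)$ with $k$ available to $j$. Define

$$
X=\Big\{\mathbf x\in\mathbb R^E_{\ge0}:\sum_k x_{j,k}=1\text{ for all }j\Big\},\qquad \mathbf x(A)=\sum_{e\in A}x_e .
$$

Let $E_k$ consist of the pairs $(i,k)\in E$. Let $E_{j,k}\subseteq E_k$ consist of those with $i=j$ or with $i$ ranked above $j$ on $k$.

Let $\mathcal L$ contain the set $E_{j,k}$ and the singleton $\{(j,k)\}$ for every $(j,k)\in E$. It includes every nonempty $E_k$, it has at most $2|E|$ members, and any two members are nested or disjoint. Put $\epsilon=1/(4|E|)$.

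**Lemma A.1.** *For every $\mathbf x\in X$ there is an integral $\mathbf b\in X$ with $|\mathbf b(A)-\mathbf x(A)|<1-\epsilon$ for all $A\in\mathcal L$. For rational $\mathbf x$, it can be found in polynomial time.*

*Proof.* Build a network in which each player $j$ supplies one unit and has an arc to each singleton $\{(j,k)\}$. Each $A\in\mathcal L$ has one outgoing arc. It leads to the smallest strict superset of $A$ in $\mathcal L$, or to the sink if there is none. Points $\mathbf b\in X$ correspond to flows, and the arc leaving $A$ carries $\mathbf b(A)$.

Bound this arc between $\lfloor\mathbf x(A)\rfloor$ and $\lceil\mathbf x(A)\rceil$. Flow polytopes with integer bounds are integral, so $\mathbf x$ is the mean of a random integral flow $\mathbf b$ within these bounds.

The variable $\mathbf b(A)$ is supported on at most two consecutive integers and has mean $\mathbf x(A)$. It therefore lies at distance at least $1-\epsilon$ from its mean with probability at most $\epsilon$. Since $\epsilon|\mathcal L|\le1/2$, some outcome satisfies all the required inequalities. For integral flows these inequalities are again integer arc bounds, so one feasible-flow computation finds $\mathbf b$. ∎

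Define a continuous staircase $\psi:[0,N]\to[0,N+1]$ by

$$
\psi(t)=\begin{cases} m+\dfrac12+\dfrac{t-m}{2\epsilon}, & |t-m|\le\epsilon\text{ for an integer }m,\\[4pt] \lceil t\rceil, & \text{otherwise.}\end{cases}
$$

For every integer $n$,

$$
|n-t|<1-\epsilon\quad\Longrightarrow\quad n\le\psi(t)\le n+1. \tag{1}
$$

Indeed, in the first case of the definition we must have $n=m$. In the second, $n\in\{\lfloor t\rfloor,\lceil t\rceil\}$.

*Proof of Theorem 3.1.* For $\mathbf x\in X$ and $(j,k)\in E$, set

$$
v_{j,k}=\bar u_{j,k}\big(\psi(\mathbf x(E_{j,k})),\psi(\mathbf x(E_k))\big),\qquad
g_{j,k}=\max\Big\{0,\ 1+v_{j,k}-\max_l v_{j,l}\Big\}.
$$

Let $F(\mathbf x)_{j,k}=g_{j,k}/\sum_l g_{j,l}$. The denominator is at least $1$, so $F:X\to X$ is continuous. By Brouwer's theorem there is an $\mathbf x$ with

$$
\|F(\mathbf x)-\mathbf x\|_\infty\le\epsilon. \tag{2}
$$

Take any such $\mathbf x$, round it to $\mathbf b$ by Lemma A.1, and let $\boldsymbol\pi$ be the resulting profile.

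Suppose $\pi_j=k$, and let $l\ne k$ be available to $j$. The lemma, applied to $\{(j,k)\}$, gives $x_{j,k}>\epsilon$. By (2), $g_{j,k}>0$, and hence $v_{j,k}>v_{j,l}-1$. Monotonicity and the two sides of (1) give

$$
\begin{aligned}
\mathcal U_j(\boldsymbol\pi)&=u_{j,k}\big(\mathbf b(E_{j,k}),\mathbf b(E_k)\big)\ge v_{j,k},\\
\mathcal U_j(l,\boldsymbol\pi_{-j})&=u_{j,l}\big(\mathbf b(E_{j,l})+1,\mathbf b(E_l)+1\big)\le v_{j,l}.
\end{aligned}
$$

The deviation therefore gains less than $1$. Payoffs are integers, so it gains nothing, and $\boldsymbol\pi$ is a PNE.

Now let $f$ be admissible and ordinal. By (A2), adding a lower rival gives $p(r,n+1)\le p(r,n)$, and raising a lower rival above the player gives $p(r+1,n)\le p(r,n)$. Put $u_{j,k}=\mu_kp-c_{j,k}$ when $w_{j,k}>0$. Replace each zero-weight option by a private resource with constant payoff $-c_{j,k}$. The result is an equivalent rank game. ∎

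### A.2 Proof of Theorem 3.2

We first extract a configuration that every non-ordinal rule must contain.

**Lemma A.2.** *If $f$ is admissible and not ordinal, there are a finite set $B$ and weights $z<x<y$ outside $B$ such that*

$$
f(y,B+y+x)<f(y,B+y+z),\qquad f(z,B+z+y)<f(z,B+z+x). \tag{3}
$$

*Proof.* Let $C=\{q\in\mathbb R^n:q_1>\dots>q_n\}$. Let $f_i(q)$ be the share of $e^{q_i}$ among $e^{q_1},\dots,e^{q_n}$. Choose $n$ so that $(f_1,\dots,f_n)$ is not constant on $C$. Raising coordinates one at a time from the top and using (A2), we obtain

$$
q,\tilde q\in C,\quad \tilde q\ge q,\quad \tilde q_i=q_i\quad\Longrightarrow\quad f_i(\tilde q)\le f_i(q). \tag{4}
$$

(a) *Squeezes.* Write $\mathbf 1_{[a,b]}$ for the indicator vector of $\{a,\dots,b\}$. A *squeeze* $(q,m,t)$, with $1\le m<n$ and $0<t<q_m-q_{m+1}$, moves $q$ to $q+t\mathbf 1_{[m+1,n]}$. By (A3), the new point has the same shares as $q-t\mathbf 1_{[1,m]}$.

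Say that a squeeze *hurts* or *helps* a rank if it strictly lowers or raises that rank's share. By (4), it can hurt only ranks at most $m$ and help only ranks greater than $m$. By (A1), a squeeze that changes any share does both.

Call a squeeze *small* if $2t\le\min_i(q_i-q_{i+1})$. Every squeeze is a finite sequence of small squeezes with the same $m$.

Any two points of $C$ can be squeezed to translates of one another, by reducing each gap to the smaller of its two values. Hence some squeeze changes a share.

(b) *An extremal squeeze.* Let $r$ be the least rank hurt by any squeeze. Then some small squeeze hurts $r$. Let $s$ be the greatest rank helped by a small squeeze that hurts $r$. Fix a small squeeze $(q,m,t)$ that hurts $r$ and helps $s$, so that $r\le m<s$. Define two points of $C$ by

$$
q'=q+t\mathbf 1_{[m+1,s]},\qquad q''=q-t\mathbf 1_{[r,m]}.
$$

We claim that

$$
f_r(q')<f_r(q),\qquad f_s(q'')>f_s(q). \tag{5}
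$$

The first inequality is immediate if $s=n$. Otherwise, $(q',s,t)$ is a squeeze that ends at $q+t\mathbf 1_{[m+1,n]}$. If it hurt $r$, one of its small pieces would hurt $r$ and help a rank greater than $s$, contrary to the choice of $s$. Thus $f_r(q')=f_r(q+t\mathbf 1_{[m+1,n]})<f_r(q)$.

The second inequality is immediate if $r=1$. Otherwise, $(q'',r-1,t)$ is a squeeze whose result has the shares of $q-t\mathbf 1_{[1,m]}$. By the minimality of $r$ it hurts no rank, so it changes no share. Thus $f_s(q'')=f_s(q-t\mathbf 1_{[1,m]})>f_s(q)$.

(c) *The three weights.* Let $h=(q_m+q_{m+1})/2$. Replacing $q_s$ by $h$ and sorting gives a vector with $(h,q_{m+1},\dots,q_{s-1})$ in positions $m+1,\dots,s$. Because the squeeze is small, this vector is at least $q'$. It agrees with $q'$ in position $r$. By (4) and (5), its $r$-th share is less than $f_r(q)$.

Similarly, replacing $q_r$ by $h$ gives a vector with $(q_{r+1},\dots,q_m,h)$ in positions $r,\dots,m$. It is at most $q''$ and agrees with $q''$ in position $s$. Its $s$-th share is therefore greater than $f_s(q)$.

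These two statements are (3) for $y=e^{q_r}$, $x=e^h$, $z=e^{q_s}$ and $B=\{e^{q_i}:i\ne r,s\}$. ∎

**Conventions.** In the constructions below, we list the resources that each player can use and give her weight zero elsewhere. Her payoff *on* a resource is what she receives there, or would receive by moving there, given the others' choices.

In games with costs, unlisted resources have prohibitive cost. We also allow negative costs, since adding one constant to all costs changes no equilibrium. In cost-free games, unlisted resources pay zero, so a player with a positive option never uses them in equilibrium. An *anchored* player has only one listed resource.

**The switch.** Fix $B,x,y,z$ satisfying (3), and put

$$
I_y=\big(f(y,B+y+x),\ f(y,B+y+z)\big),\qquad I_z=\big(f(z,B+z+y),\ f(z,B+z+x)\big).
$$

A *switch* is a resource of payoff $1$ with no costs. It has anchored players with weights $B$, and three further players named after their weights $x,y,z$. Each of $y$ and $z$ has one alternative resource, on which her payoff always lies in $I_y$ or $I_z$, respectively. The payoff of $x$ on the switch lies in $[\ell,1]$, where $\ell=f(x,B+x+y+z)$.

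**Lemma A.3.** *Suppose the anchored players are present. Then $y$ and $z$ both play best responses exactly in the following two cases: $x$ and $z$ are present and $y$ is absent, or $y$ is present and $x$ and $z$ are absent.*

*Proof.* By (A2), the switch pays $y$ at most $\inf I_y$ if $x$ is present, and at least $\sup I_y$ otherwise. It pays $z$ at most $\inf I_z$ if $y$ is present, and at least $\sup I_z$ otherwise. Both intervals are open, so the best responses are unique. ∎

**Wires.** Let $I\in\{I_y,I_z\}$. A *wire* for $I$ joins a source player to a different target player through new resources and new internal players. The source can use its first resource and the target its last. We require three properties.

- **(W1)** The source's payoff on the first resource always lies in $I$.
- **(W2)** Whenever all internal players play best responses, the target's payoff on the last resource is less than $\ell$ if the source is on the first resource, and greater than $1$ otherwise.
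- **(W3)** For each position of the source, the internal players can be placed so that they all play best responses, wherever the target is.

**Lemma A.4.** *If $f$ is admissible and not ordinal, wires exist when costs are allowed.*

*Proof.* Equal sharing is ordinal, so some set has unequal shares. Take such a set $S$ of least size, and take $a,b\in S$ with $f(a,S)>f(b,S)$. Put

$$
D_a=\frac1{|S|-1}-f(a,S),\qquad D_b=\frac1{|S|-1}-f(b,S).
$$

By minimality, $D_a$ is the share that $a$ loses when $b$ joins $S\setminus\{b\}$, and symmetrically for $D_b$. Hence $0\le D_a<D_b$.

Choose $\gamma>1$ with $\gamma D_a<D_b$. Choose $\lambda_1>0$ so that $\lambda_1D_a$ is less than the length of $I$. Let $\lambda_i=\gamma^{i-1}\lambda_1$, and choose $L$ with $\lambda_LD_b>1$.

For $1\le i\le L$, create a resource $R_i$ of payoff $\lambda_i$, with anchored players of weights $S\setminus\{a,b\}$. Player $P_{i-1}$ can use it with weight $a$, and player $P_i$ with weight $b$. Here $P_0$ is the source and $P_L$ is the target.

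On $R_i$, the two possible payoffs of $P_{i-1}$ differ by $\lambda_iD_a$, and those of $P_i$ differ by $\lambda_iD_b$. Choose the costs to center the source's pair of payoffs at the midpoint of $I$, and every other pair at $1/2$. This gives (W1).

For $1\le i<L$ we have $\lambda_{i+1}D_a<\lambda_iD_b$. So both payoffs of $P_i$ on $R_{i+1}$ lie strictly between her two payoffs on $R_i$. Her unique best response is $R_{i+1}$ if $P_{i-1}$ is on $R_i$, and $R_i$ otherwise.

By induction, the source's position determines all internal positions, which gives (W3). The target's payoff is $\frac12-\frac12\lambda_LD_b<0$ if the source is on $R_1$, and $\frac12+\frac12\lambda_LD_b>1$ otherwise. This gives (W2). ∎

*Proof of Theorem 3.2.* Theorem 3.1 covers ordinal rules. If $f$ is not ordinal, build one switch using Lemma A.2. Give $y$ a private resource with payoff in $I_y$. Join the source $z$ to the target $x$ by a wire for $I_z$.

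In a PNE, (W2) implies that $x$ is on the switch exactly when $z$ is not. Lemma A.3 implies that $x$ is on the switch exactly when $z$ is. Hence there is no PNE. ∎

### A.3 Proof of Theorem 3.3

Winner-take-all is covered by Theorem 3.1. Let $f$ be any other admissible vanishing rule. By the last argument of Section A.2, it suffices to build a switch and wires without costs.

(a) *Larger weights receive weakly larger shares.* By (A1) and (A2), raising a weight never lowers its own share. Let $a<b$ lie outside a set $T$, and pick $m\in(a,b)\setminus T$. Then

$$
f(a,T+a+b)\le f(m,T+m+b)\le f(m,T+m+a)\le f(b,T+b+a).
$$

(b) *The switch.* For $t>1$, let $\phi(t)=f(t,\{1,t\})$. This function is nondecreasing. It tends to $1$ by (A3) and the vanishing property.

If $\phi\equiv1$, then (A2) gives share zero to every weight except the largest, so $f$ is winner-take-all. Thus $\phi(t_0)<1$ for some $t_0$. Some $t\in\{t_0,t_0^2,t_0^4,\dots\}$ then satisfies

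$$
\alpha:=\phi(t)<\phi(t^2)=:\beta .
$$

Take $B=\emptyset$ and $(z,x,y)=(1,t,t^2)$. Then (3) holds, with $I_y=(\alpha,\beta)$ and $I_z=(1-\beta,1-\alpha)$.

By (a), $\alpha\ge1/2$. The share of $y$ in $\{x,y,z\}$ is at most $\alpha$, so (a) also gives $\ell\ge(1-\alpha)/2>0$. In particular, all three players of the switch have a positive option.

(c) *Two kinds of resources.* Each resource in the wire has an incoming and an outgoing player. Fix $\sigma>0$, to be chosen below.

An *amplifier* has payoff $\lambda$. Its incoming player has weight $1$. Its outgoing player has a weight so small that her share against weight $1$ is at most $\sigma$. The incoming player receives between $(1-\sigma)\lambda$ and $\lambda$. The outgoing player receives at most $\sigma\lambda$ if the incoming player is present, and $\lambda$ otherwise.

A *booster* has payoff $\nu$. Its incoming player has weight $x$ and its outgoing player has weight $y$. It also has a helper of weight $z$, who has no other listed resource. The outgoing player receives at most $\nu\alpha$ if the incoming player is present, and at least $\nu\beta$ otherwise.

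The booster is always a best response for the helper. It is her only best response when the outgoing player is absent, because her share is then at least $1-\alpha>0$. So if the helper plays a best response, she or the outgoing player is present. The incoming player then receives between $\nu\ell$ and $\nu\max\{\alpha,1-\alpha\}=\nu\alpha$.

(d) *The wire.* Choose $\gamma>1$ with $\gamma^2<\beta/\alpha$, and choose $\lambda_0\in I$. Put $\lambda_i=\gamma^i\lambda_0$ and $\nu_i=\lambda_i/(\gamma\alpha)$. Choose $L$ with $\lambda_L>1$.

Alternate amplifiers and boosters with payoffs $\lambda_0,\nu_0,\lambda_1,\dots,\nu_{L-1},\lambda_L$. The outgoing player of each resource is the incoming player of the next. The first incoming player is the source, and the last outgoing player is the target. Take $\sigma$ so small that

$$
(1-\sigma)\lambda_0\in I,\qquad \sigma\gamma\alpha<\ell,\qquad (1-\sigma)\gamma^2>1,\qquad \sigma\lambda_L<\ell .
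$$

Then (W1) holds, and

$$
\sigma\lambda_i<\nu_i\ell\le\nu_i\alpha<\lambda_i,\qquad
\nu_i\alpha<(1-\sigma)\lambda_{i+1}<\lambda_{i+1}<\nu_i\beta .
$$

Suppose the helpers play best responses. By these inequalities, each player linking two resources has a positive payoff on the later one. She strictly prefers it if the incoming player of the earlier resource is present there, and strictly prefers the earlier resource otherwise.

The source's position thus propagates along the chain. The target's payoff is at most $\sigma\lambda_L<\ell$ if the source is on the first resource, and $\lambda_L>1$ otherwise. This is (W2). Keeping all helpers on their boosters gives (W3). ∎

### A.4 Proof of Theorem 4.1

We reduce from satisfiability of circuits made of NAND gates. We use the switches and wires of Section A.2, or those of Section A.3 in the cost-free case.

Give a player $y$ or $z$ the *signal* $1$ if she is absent from her switch, and $0$ otherwise. Each such player is either the source of one wire or has a private resource with payoff in her interval. Each player $x$ is the target of one or two wires. The signals of their sources are the *inputs* of her switch.

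By (W2), in a PNE $x$ is present exactly when all inputs are $1$. By Lemma A.3,

$$
\operatorname{signal}(y)=\mathrm{AND}(\text{inputs}),\qquad \operatorname{signal}(z)=\mathrm{NAND}(\text{inputs}). \tag{6}
$$

Conversely, any signals that satisfy (6) at every switch extend to a PNE. Place the players $y,z$ according to their signals, place the internal players by (W3), and let each $x$ take a best response.

We now assemble the circuit.

- **Gates.** A two-input switch computes NAND.
- **Copies and negations.** A one-input switch turns $s$ into $s$ and $\neg s$. Feeding $\neg s$ to another switch gives a second copy of $s$.
- **Variables.** A switch whose only input is its own $y$ satisfies (6) in both states, so its $z$ carries a free bit.
- **Output.** A final switch takes as inputs its own $z$ and the negated output of the circuit. Here (6) is solvable exactly when the circuit outputs $1$.

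The game has a PNE if and only if the circuit is satisfiable. It consists of linearly many copies of finitely many fixed components, so its parameters come from a fixed finite set.

For the proportional rule, take $t=2$ in Section A.3 and choose all other constants rational. Checking a profile takes polynomial time, which gives membership in NP. ∎

### A.5 Proof of Theorem 4.2

We use two published results.

1. **Approximate fixed points** (Etessami and Yannakakis, 2010). Consider a family of self-maps $F$ of rational polytopes that are computable in polynomial time on rational points and have Lipschitz constants of polynomial bit length. Given a rational $\epsilon>0$, finding $\mathbf x$ with $\|F(\mathbf x)-\mathbf x\|_\infty\le\epsilon$ is in PPAD.

2. **Pure-Circuit** (Deligkas et al., 2022). An instance has a set of nodes, each the output of exactly one gate. The nodes within a gate are distinct. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes subject to these constraints:
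   - A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
   - A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

(a) *Membership.* The map $F$ of Section A.1 satisfies the conditions of the first result. Any rational solution of (2) is turned into a PNE in polynomial time by Lemma A.1.

For hardness, we may assume that each node is an input of at most one gate. Indeed, a node with several uses can feed a tree of PURIFY gates. The leaves copy its value whenever that value is in $\{0,1\}$, so solutions of the new instance restrict to solutions of the old one.

The harmonic rule is $p(r,n)=1/(rH_n)$, where $H_n=\sum_{i\le n}1/i$. All shares are positive, so in a PNE every player is on a listed resource.

(b) *Gate resources.* For each gate, create a resource of payoff $H_{100}$. Its users, in decreasing order of weight, are

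$$
y_1,z_1,y_2,z_2,\dots,y_6,z_6,
$$

then $100$ anchored players, and then three *input players* for each input node.

The crowd size is between $100$ and $118$, and $H_{100}/H_{118}>0.9$. So rank $r$ pays between $0.9/r$ and $1/r$. In particular, an input player's payoff lies in $[1/132,\,1/101]$.

Put $\tau_i=1$ for $i\le3$ and $\tau_i=2$ for $i\ge4$. Each of $z_i$ and $y_i$ has one alternative resource. Their payoffs there will always lie, respectively, in

$$
\Big(\frac1{i+1},\ \frac{0.9}{i}\Big)\qquad\text{and}\qquad\Big(\frac{H_{100}}{iH_{107+\tau_i}},\ \frac{H_{100}}{iH_{106+\tau_i}}\Big). \tag{7}
$$

Consider a PNE. We claim that exactly one of $y_i,z_i$ is present for each $i$. If this holds for the earlier pairs, then the rank of $z_i$ on the gate is $i$ when $y_i$ is absent and $i+1$ otherwise. By (7), she is present exactly in the first case. The claim follows by induction.

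If $a$ input players are present, the crowd size is therefore $106+a$. The rank of $y_i$ on the gate is $i$. By (7), she can be present only if $a\le\tau_i$. Her entry would raise the crowd size by one, so she can be absent only if $a\ge\tau_i$. Hence

$$
\begin{aligned}
a<\tau_i\ &\Longrightarrow\ y_i\text{ is present and }z_i\text{ is absent},\\
a>\tau_i\ &\Longrightarrow\ y_i\text{ is absent and }z_i\text{ is present}.
\end{aligned} \tag{8}
$$

(c) *Connections.* A *relay* of level $\lambda$ has payoff $\lambda H_{M+1}$. Its users are an incoming player, an outgoing player and $M$ anchored players, in decreasing order of weight. Let $\kappa=H_{M+1}/H_{M+2}$. The incoming player receives $\lambda$ or $\kappa\lambda$. The outgoing player receives $\kappa\lambda/2$ if the incoming player is present, and $\lambda$ otherwise.

To connect a source $y_i$ or $z_i$ to an input player, let $\lambda_0>1/7$ be the midpoint of the source's interval in (7). Fix the constant $M$ so large that $\kappa\lambda_0$ also lies in that interval, for all twelve intervals.

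Chain relays of levels $\lambda_s=(3/4)^s\lambda_0$, ending with the last level that exceeds $1/100$. The source is the first incoming player, and the input player is the last outgoing player. The outgoing player of each earlier relay is the incoming player of the next.

Since $\kappa\lambda_s/2<\kappa\lambda_{s+1}<\lambda_{s+1}<\lambda_s$, the source's position propagates along the chain as before. The last level lies in $(1/100,\,1/75]$. So the last relay pays the input player less than $1/150$ if the source is absent from her gate, and more than $1/100$ otherwise. In a PNE, the input player is therefore present at her gate exactly when the source is absent from hers.

Every $y_i$ or $z_i$ without a connection gets a private resource that pays the midpoint of her interval.

(d) *Decoding.* Each node is represented by three players of the gate that outputs it. For NOR, use $z_1,z_2,z_3$. For PURIFY, use $y_1,y_2,y_3$ for the first output and $y_4,y_5,y_6$ for the second. If the node feeds a gate, connect these players one-to-one to its three input players there.

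Given a PNE, assign a node the value $0$ if none of its three players is absent, $1$ if all three are absent, and $\bot$ otherwise. We check the gates using (8).

- **NOR.** If both inputs are $0$, then $a=0$, so the output is $1$. If some input is $1$, then $a\ge3$, so the output is $0$.
- **PURIFY.** If $a=0$, both outputs are $0$. If $a=3$, both are $1$. In general, $a\le1$ makes the second output $0$, and $a\ge2$ makes the first output $1$.

Thus every PNE solves the Pure-Circuit instance. The game is cost-free, has rational parameters and polynomial size, and lists at most two resources for each player. ∎

### A.6 Proof of Theorem 4.3

(a) *The algorithm.* Create a seat $(k,r)$ for each resource $k$ and each $1\le r\le N$. If $w_{j,k}>0$, player $j$ has two contracts with this seat:

- a *regular* contract of value $\mu_k(1-\rho)\rho^{r-1}-c_{j,k}$;
- a *premium* contract of value $\mu_k\rho^{r-1}-c_{j,k}$.

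A seat prefers every regular contract to every premium contract. Within each type, it prefers higher weights. Each zero-weight option becomes a private seat with one contract, of value $-c_{j,k}$.

While some player has no seat, she offers a most valuable contract among those she has not yet offered. The seat keeps the better of this contract and the one it holds, if any.

No player exhausts her contracts. A private seat never rejects her, a seat that has received an offer stays occupied, and the other $N-1$ players cannot fill all $N$ seats of a resource. So the procedure seats everyone after at most $2N^2K$ offers.

At the end, each seat holds the best contract ever offered to it. Also, a contract that a player never offered is worth no more to her than the one she holds. Send each player to the resource of her seat.

(b) *Payoffs.* Suppose $j$ holds seat $(k,r+1)$. Since $\rho^r<(1-\rho)\rho^{r-1}$, she earlier offered her regular contract to $(k,r)$. That seat therefore holds a regular contract of a player with higher weight.

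It follows that the occupied seats of $k$ are $1,\dots,n$ for some $n$, that seat numbers equal ranks, and that only seat $n$ can hold a premium contract. Every player's payoff is thus at least the value of her contract.

(c) *Deviations.* Suppose $j$ moves to another resource $k$ with $w_{j,k}>0$ and $n$ occupied seats, where she takes rank $r$.

If $r\le n$, she receives the value of her regular contract with $(k,r)$. The holder of that seat has lower weight, so $j$ never offered this contract.

If $r=n+1$, she receives the value of her premium contract with an empty seat, which she also never offered. A move to a zero-weight option likewise corresponds to an empty private seat.

In each case the deviation pays at most the value of her current contract. Hence the profile is a PNE. ∎
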